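# Database Reformulation with Filtering Views: coN2EXPTIME-Completeness under Join-Plan Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Database reformulation, or view selection, asks for materialized views that fit a storage limit and answer a query workload at low cost. For conjunctive queries with self-joins, and rewritings that may contain logically redundant *filtering* views, the known bounds have been singly exponential from below and triply exponential from above. We determine the complexity of the problem for tree-shaped join plans, with costs computed from exact relation sizes on a given database, and with the storage limit and cost budget written in binary. The problem is coN2EXPTIME-complete. Hardness holds for one query with constants, over one relation of arity five, without dependencies, and with an exponential gap in cost. When storage is counted in cells, the upper bound holds under equality-generating and weakly acyclic tuple-generating dependencies. We also give inputs on which every near-optimal reformulation contains a view whose definition has doubly exponential length. Without dependencies, an algorithm with a view-size oracle finds an optimal reformulation in doubly exponential time, so two exponentials are necessary and sufficient in that model.

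## 1 Introduction

A database system can speed up recurring queries by storing the answers to other queries, called *views*, and evaluating *rewritings* over them. Choosing the views is the problem of *view selection* or *database reformulation* [CG00, CHS02]. The input is a query workload, a database, and a storage limit. The goal is a set of views that fits the limit, supports equivalent rewritings of the workload, and minimizes the cost of evaluating them.

Chirkova and Genesereth [CG05] studied this problem for conjunctive queries under integrity constraints. They exclude *filtering views*, that is, subgoals whose removal leaves a rewriting equivalent. Their completeness results also exclude self-joins. As they point out, without these restrictions the complexity lies between one and three exponentials, even if there are no constraints [CHS02]. We know of no published work that closes this gap.

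A filtering view cannot change the answer to a query, but it can greatly change the cost.

**Example 1.1.** Consider the query and views

$$
\begin{aligned}
q(X,Y,Z)&\ \text{:-}\ r(X,Y),\ r(Y,Z),\ r(Z,X).\\
\mathit{edge}(X,Y)&\ \text{:-}\ r(X,Y).\\
\mathit{tri}(X)&\ \text{:-}\ r(X,Y),\ r(Y,Z),\ r(Z,X).
\end{aligned}
$$

Let $r$ contain all $m^2$ pairs on $m$ vertices. Let it also contain a disjoint acyclic star, with $n$ edges entering its center and $n$ leaving it. If we rewrite $q$ with three $\mathit{edge}$ subgoals, then the first join of any plan produces at least $n^2$ tuples. If we add the redundant subgoal $\mathit{tri}(X)$ and join it first with $\mathit{edge}(X,Y)$, then no join need produce more than $m^3$ tuples. □

The view $\mathit{tri}$ could also be applied to $Y$ and $Z$, with no further storage. In general, a view can be applied to exponentially many different argument lists, and one definition must be correct for all of them. We show that a cost budget can force this to happen, and that it determines the complexity of reformulation.

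We work with tree-shaped join plans, exact relation sizes, and limits written in binary. Our cost models include the sum of the sizes of join inputs, their product, and the total size of join results. The contributions are the following:

- We place the decision problem in coN2EXPTIME. Without dependencies, storage may be counted in rows or in cells. With storage counted in cells, the bound also covers functional dependencies, acyclic inclusion dependencies, and all other weakly acyclic sets of dependencies (Theorem 3.1).
- We prove a matching lower bound for one query with constants, over a fixed schema and without dependencies. It is equally hard to approximate the optimal cost within a factor $2^{n^\varepsilon}$, for some $\varepsilon>0$, where $n$ is the input length (Theorem 4.1).
- We prove unconditionally that near-optimal reformulations can require view definitions of doubly exponential length (Theorem 4.2).
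- Without dependencies and with a view-size oracle, we compute an optimal reformulation in time doubly exponential in the length of the workload and of the storage limit (Corollary 3.1).

Section 2 states the problem. Section 3 gives the algorithm, Section 4 proves the lower bounds, and Section 5 lists open questions.

### Related work

Answering conjunctive queries using views was studied in [LMSS95], and database reformulation in [CG00]. The work closest to ours is that of Chirkova, Halevy, and Suciu [CHS02]. They proved that view selection with exact size information is decidable, and that an optimal solution may contain exponentially many views. Chirkova [Chi02] extended the exponential lower bound to the sum-cost model. Those lower bounds count views; our hard instances use a single view. Restricted workloads are treated in [ACGP07], minimization of storage alone in [CLL06], and dependencies in [CG05].

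Our upper bound follows [CHS02] in bounding a view definition in terms of its uses. We do so with direct products, the standard tool for conjunctive-query definability. Willard [Wil10] and ten Cate and Dalmau [tCD15] proved definability coNEXPTIME-complete by encoding tilings in products, and we build on that idea. Barceló, Lanzinger, and Romero [BLR26] use products with exponentially many factors in showing that query fitting under bag semantics is coN2EXPTIME-complete for binary multiplicities. There the multiplicities in the input prescribe the number of factors. Here the semantics is set semantics, and the factors must be forced by the cost of a plan. The pigeonhole argument that we use for this purpose adapts a standard local-consistency argument [KV00, AKV04].

## 2 Preliminaries

### 2.1 Basic definitions

Databases are finite, and relations are sets. A *query* is a safe conjunctive query. Its *terms* are its variables and constants. A *match* of $Q$ in a database $D$ is an assignment that fixes constants and satisfies the body of $Q$. The answer $Q(D)$ consists of the images of the head under all matches.

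A *containment mapping* from $Q'$ to $Q$ fixes constants, sends subgoals to subgoals, and sends the head to the head. We have $Q\sqsubseteq Q'$ if and only if such a mapping exists [CM77].

We write $\|\cdot\|$ for encoding length. *Exponential* means at most $2^{\mathrm{poly}(n)}$, and *doubly exponential* means at most $2^{2^{\mathrm{poly}(n)}}$, when used for upper bounds in the input length $n$. N2EXPTIME is nondeterministic doubly exponential time, and coN2EXPTIME is the class of complements.

### 2.2 Dependencies and chase

A set $\Sigma$ of dependencies will consist of equality-generating dependencies and a weakly acyclic set of tuple-generating dependencies [FKMP05], all without constants. We call such a set *weakly acyclic*. Any combination of functional dependencies with an acyclic set of inclusion or tuple-generating dependencies qualifies. Containment and equivalence on databases that satisfy $\Sigma$ are written $\sqsubseteq_\Sigma$ and $\equiv_\Sigma$.

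We use the following standard facts [AHV95, FKMP05]. Suppose that $Q$ has a nonempty answer on some database satisfying $\Sigma$. Then the chase produces a query $\mathit{chase}_\Sigma(Q)\equiv_\Sigma Q$. We have $Q\sqsubseteq_\Sigma Q'$ if and only if there is a containment mapping from $Q'$ to $\mathit{chase}_\Sigma(Q)$. The chase takes time $(\|Q\|+2)^{2^{\mathrm{poly}(\|\Sigma\|)}}$; this is the bound given by the proof of [FKMP05, Theorem 3.9].

### 2.3 Views, plans, and database reformulation

A *view* is a named query over the base relations. A *rewriting* $R$ is a query over view names. Its *expansion* $R^{exp}$ replaces each subgoal by a fresh copy of the view body, unifying the view head with the subgoal. It is an *equivalent rewriting* of $Q$ if $R^{exp}\equiv_\Sigma Q$. Filtering views and repeated uses of a view are allowed.

A *plan* for $R$ is a binary tree whose leaves are the subgoals of $R$. For a node $\nu$, let $\mathrm{out}(\nu)$ consist of the variables that occur in a leaf at or below $\nu$ and also occur in the head or in a leaf outside that subtree. The *result* $\mathrm{res}(\nu)$ is the set of assignments satisfying the leaves of the subtree, projected onto $\mathrm{out}(\nu)$. Thus an inner node joins the results of its children and drops the variables that are no longer needed.

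We fix an integer $\kappa\geq0$ and a join-cost function $J:\mathbb N^3\to\mathbb N$. The *cost* of a plan on $D$ is

$$
\sum_{\nu\text{ with children }\nu_1,\nu_2}J\big(|\mathrm{res}(\nu_1)|,|\mathrm{res}(\nu_2)|,|\mathrm{res}(\nu)|\big)\ +\ \kappa\sum_{\text{leaves }V(\bar z)}|V(D)|.
$$

We assume that $J$ is nondecreasing, polynomial-time computable, and bounded by a polynomial, and that $J(a,b,c)\geq\sqrt c$ whenever $c\leq ab$. Examples are $a+b$, $ab$, $c$, and sums of these. All results hold for every such cost model.

A view $V$ of arity $r$ occupies storage $|V(D)|$ in the *row measure* and $\max(1,r)\,|V(D)|$ in the *cell measure*. The latter corresponds to counting bytes, as in [CG05].

**Definition 2.1 (Database reformulation).** Let $\mathcal Q$ be a finite set of queries, $D$ a database satisfying $\Sigma$, and $L$ a storage limit. A *reformulation* consists of a set of views and, for each $Q\in\mathcal Q$, an equivalent rewriting with a plan. It is *admissible* if the views occupy total storage at most $L$. Its cost is the sum of the costs of its plans. The *reformulation problem* asks, given $(\mathcal Q,D,\Sigma,L,C)$, whether some admissible reformulation has cost at most $C$. The database is listed explicitly, and $L$ and $C$ are written in binary. □

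A query with an empty answer on $D$ can be stored as a view with zero storage and cost. We therefore assume that $Q(D)\neq\emptyset$ for every $Q\in\mathcal Q$. All results in a plan are then nonempty.

**Lemma 2.1.** *Every reformulation can be changed so that each view head is a list of distinct variables. The change preserves the view bodies and the shapes of the plans, and increases neither storage nor cost.*

*Proof.* Suppose that a view head has a constant in some column, or the same variable in two columns. At each leaf $\lambda$ using the view, this forces two terms to be equal. They are not distinct constants, since the answer is nonempty. Identify them throughout the rewriting, which preserves its meaning.

At $\lambda$ and its ancestors the equality already held, so the results keep their sizes. At any other node, each of the two terms that occurs in its subtree as a variable is an output variable, because it also occurs at $\lambda$. The result there undergoes at most a selection and a renaming. After all leaves using the view have been treated, the column is redundant and can be deleted. Repeat as needed. □

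We call a reformulation of this form *normal*. Its expansions need no identification of terms of the rewritings. Each variable of $R^{exp}$ is then either a variable of $R$ or is *private* to the expansion of one leaf.

## 3 Reformulation by Products

In this section we assume one of two settings:

- **(S1)** $\Sigma$ is weakly acyclic and storage is counted in cells.
- **(S2)** $\Sigma$ is empty and storage is counted in rows.

We first bound everything in a solution except the view bodies. We then show that the remaining data determine a best body for each view.

### 3.1 Bounding the rewritings

Put $N=C+|\mathcal Q|$, $B=\max(L,C^2)$, and $A=\|\mathcal Q\|+2NL+2NB^2$. These numbers are exponential.

**Lemma 3.1.** *If an admissible reformulation has cost $c\leq C$, then there is a normal admissible reformulation of cost at most $c$ with at most $N$ leaves in total, no unused views, and no view of arity greater than $A$.*

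*Proof.* Apply Lemma 2.1 and discard unused views. Every join costs at least one, so there are at most $N$ leaves. Every result has at most $B$ tuples. In setting (S1), each view is nonempty and so has arity at most $L\leq A$.

In setting (S2), we mark columns of the views in three ways.

1. For each query $Q$ with rewriting $R$, fix a containment mapping from $Q$ to $R^{exp}$. The image of each subgoal comes from an atom of a view body. Mark the columns whose variables occur in that atom.
2. For each leaf and each view row that it rejects, mark one or two columns witnessing the conflict with a constant or a repeated variable.
3. For each inner node and each pair of tuples from its children that do not join, choose a shared variable on which they differ. In the subtree of each child, choose an occurrence of that variable and mark its column.

At most $A$ columns are marked. Delete the other columns from the view heads and from all subgoals. This can only enlarge the answer to a rewriting. The mappings in item 1 survive, so the rewritings remain safe and equivalent to their queries.

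By item 2, a row is accepted by an old leaf exactly when its projection is accepted by the new leaf. By item 3, two old tuples at sibling nodes join exactly when their projections do. By induction, every new result is a projection of the old result. Hence neither storage nor cost increases. □

### 3.2 The `prodalg` algorithm

A *skeleton* consists of:

- view names of arity at most $A$, without definitions, each used at least once;
- for each $Q\in\mathcal Q$, a rewriting $R_Q$ over these names and a plan, with at most $N$ leaves in total and with constants drawn from $\mathcal Q$;
- for each $Q$, a map $h_Q$ from the terms of $R_Q$ to those of $\mathit{chase}_\Sigma(Q)$ that fixes constants and sends the head to the head.

A term of a chase can be named with exponentially many bits. A skeleton therefore has an exponential description, and there are doubly exponentially many skeletons.

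Suppose that the uses of $V$ in a skeleton are $V(\bar z_1),\dots,V(\bar z_s)$, in the rewritings of $Q_1,\dots,Q_s$ respectively. The body of the *product view* $V^\times$ is the direct product of the bodies of $\mathit{chase}_\Sigma(Q_1),\dots,\mathit{chase}_\Sigma(Q_s)$. Its terms are $s$-tuples of terms, and it contains an atom exactly when every coordinate of that atom belongs to the corresponding factor. A tuple $(c,\dots,c)$ with $c$ a constant is identified with $c$. All other tuples are variables. The head of $V^\times$ is the list whose $j$-th coordinate is $h_{Q_j}(\bar z_j)$. Product views have doubly exponential size.

```
Procedure prodalg.
Input:  workload, database D, dependencies Σ, limit L, budget C.
Output: a cheapest admissible reformulation of cost at most C, if any.
1  chase every workload query;
2  for each skeleton do:
3      define every view as its product view;
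4      if the views are safe and the expansion of every rewriting
           is contained in its query under Σ then:
5          compute the storage and the cost on D;
6          if they are at most L and C, record the reformulation;
7  return a cheapest recorded reformulation, or "none".
```

**Lemma 3.2.** *In settings (S1) and (S2), `prodalg` meets its output specification.*

*Proof.* Projection onto the $j$-th coordinate maps the body of $V^\times$ into $\mathit{chase}_\Sigma(Q_j)$ and sends its head to $h_{Q_j}(\bar z_j)$. These projections extend $h_Q$ to a containment mapping from $R_Q^{exp}$ to $\mathit{chase}_\Sigma(Q)$. Thus $Q\sqsubseteq_\Sigma R_Q^{exp}$. Line 4 checks the converse, so everything recorded is an admissible reformulation.

Now take a reformulation as in Lemma 3.1. For each $Q$, choose a containment mapping from $R_Q^{exp}$ to $\mathit{chase}_\Sigma(Q)$. Restricting these mappings to the terms of the rewritings gives a skeleton. The $j$-th use of a view $V$ gives a homomorphism $f_j$ from its body to $\mathit{chase}_\Sigma(Q_j)$. The map $z\mapsto(f_1(z),\dots,f_s(z))$ is a containment mapping from $V$ to $V^\times$.

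Hence $V^\times$ is safe and $V^\times\sqsubseteq V$. Replacing each $V$ by $V^\times$ can only shrink the view relations, the results in the plans, and the answers to the rewritings. The skeleton therefore passes line 4, with no greater storage or cost. □

**Theorem 3.1.** *In settings (S1) and (S2), the reformulation problem is in coN2EXPTIME.*

*Proof.* The expansions in line 4 have doubly exponential size, and by Section 2.2 so do their chases. A workload query has polynomially many variables, so we can try all mappings from it into such a chase. Thus lines 1–4 take deterministic doubly exponential time.

To certify a negative answer, treat in turn every skeleton that passes line 4. For each product view, guess at most $L+1$ rows together with matches witnessing them. Check that on these subrelations the storage exceeds $L$ or the cost exceeds $C$. Each result has at most $(L+1)^N$ tuples, so the total time is doubly exponential.

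By monotonicity, the check succeeds only if the skeleton violates a limit. Conversely, a violation is witnessed either by $L+1$ rows of one view or by the complete relations of all views. Lemma 3.2 finishes the proof. □

A *view-size oracle* returns $|Q'(D)|$ for any query $Q'$ submitted to it.

**Corollary 3.1.** *Let $\Sigma=\emptyset$, with either storage measure. Given a view-size oracle, an optimal admissible reformulation, if there is one, can be computed in deterministic time $2^{2^{\mathrm{poly}(\|\mathcal Q\|+\|L\|)}}$.*

*Proof.* Take any normal admissible reformulation. As in [LMSS95], keep in each rewriting only enough subgoals to cover the image of a containment mapping from its query. At most $\|\mathcal Q\|$ subgoals remain, so every result has at most $L^{\|\mathcal Q\|}$ tuples. The optimal cost is therefore at most some $C=2^{\mathrm{poly}(\|\mathcal Q\|+\|L\|)}$. Run `prodalg` with this budget. Each size needed in line 5 is the size of the answer to a query of doubly exponential length, which the oracle supplies. □

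## 4 Lower Bounds by Repeated Filtering

We now take $\Sigma=\emptyset$ and either storage measure. We construct an input on which every cheap reformulation has three properties:

1. It spends all its storage on one view, whose contents are prescribed.
2. It applies that view in $2^k$ specified ways.
3. The body of the view refutes the existence of a tiling of a square of side $2^{2^k}$.

### 4.1 Tilings and rules

A *tiling instance* consists of a finite set $\Theta$, relations $\mathit{Hor},\mathit{Ver}\subseteq\Theta^2$, nonempty sets $\Theta_0,\Theta_1\subseteq\Theta$, and an integer $k\geq2$ in unary. Put $M=2^{2^k}$. A map $\tau:\{0,\dots,M-1\}^2\to\Theta$ is a *tiling* if $\tau(0,0)\in\Theta_0$, $\tau(M-1,0)\in\Theta_1$, and

$$
(\tau(n,m),\tau(n+1,m))\in\mathit{Hor},\qquad(\tau(m,n),\tau(m,n+1))\in\mathit{Ver}
$$

for all $n<M-1$ and $m<M$. Deciding whether a tiling exists is N2EXPTIME-complete, already for $\Theta_1=\Theta$. This follows from the standard encoding of machine computations, with one configuration per row [vEB97, BGG97].

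For a set $I$, we introduce *unknowns* indexed by subsets $X,Y\subseteq I$.

| Unknown | Possible labels |
|---|---|
| $x_i[X]$, for $1\leq i\leq k$ | $0,1,2$ |
| $\mathit{cut}_i[X,Y]$, for $0\leq i\leq k$ | true, false |
| $\mathit{suc}[X,Y]$ | true, false |
| $\mathit{tile}[X,Y]$ | elements of $\Theta$ |

There are $2k+5$ *rules*, with parameters $X,Y,Z\subseteq I$. Rules (R2) and (R3) have one version for each $i\in\{1,\dots,k\}$.

- **(R1)** $\mathit{cut}_0[\emptyset,I]$ is true.
- **(R2)** If $\mathit{cut}_{i-1}[X,Y]$ and $x_i[Z]=1$, then $\mathit{cut}_i[X,\,Y\setminus Z]$.
- **(R3)** If $\mathit{cut}_{i-1}[X,Y]$ and $x_i[Z]=1$, then $\mathit{cut}_i[X\cup(Y\setminus Z),\,Y\cap Z]$.
- **(R4)** If $\mathit{cut}_k[X,Y]$, then $\mathit{suc}[X\cup(Z\setminus Y),\,Y\cup(Z\setminus X)]$.
- **(R5)** If $\mathit{suc}[X,Y]$, then $(\mathit{tile}[X,Z],\mathit{tile}[Y,Z])\in\mathit{Hor}$.
- **(R6)** If $\mathit{suc}[X,Y]$, then $(\mathit{tile}[Z,X],\mathit{tile}[Z,Y])\in\mathit{Ver}$.
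- **(R7)** $\mathit{tile}[\emptyset,\emptyset]\in\Theta_0$ and $\mathit{tile}[I,\emptyset]\in\Theta_1$.

An *instance* of a rule consists of the rule and the list of at most three unknowns obtained by choosing its parameters. The condition on their labels depends only on the rule.

We use two choices of $I$. If $I$ is a singleton, we write its subsets as $0$ and $1$, and call the unknowns and instances *small*. There are $O(k)$ of them. If $I$ is $\Omega=\{0,1\}^k$, we call them *large*.

For $\alpha\in\Omega$, let $\pi_\alpha$ send a large unknown to a small one by replacing each index set by $1$ if it contains $\alpha$, and by $0$ otherwise. A large unknown is determined by its images under all $\pi_\alpha$. Since the set operations in the rules act pointwise, we have:

**(P)** Each $\pi_\alpha$ sends large instances of a rule to small instances of that rule. Conversely, given one small instance of a fixed rule for each $\alpha\in\Omega$, some large instance has exactly these images.

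For the converse, put $\alpha$ into $X$, $Y$, or $Z$ when the corresponding parameter of the $\alpha$-th instance is $1$.

Order $\Omega$ lexicographically, and regard its elements as binary digit positions, least significant first. This identifies the subsets of $\Omega$ with the numbers $0,\dots,M-1$. Let $G_i=\{\alpha:\alpha_i=1\}$. For $\beta\in\{0,1\}^i$, the *$i$-cut* at $\beta$ is the pair

$$
\big(\{\alpha:\alpha_1\cdots\alpha_i<\beta\},\ \{\alpha:\alpha_1\cdots\alpha_i=\beta\}\big).
$$

Every map $\tau:\{0,\dots,M-1\}^2\to\Theta$, whether or not it is a tiling, has a *standard labeling* of the large unknowns:

- $x_i[G_i]=1$, $x_i[\emptyset]=0$, and all other $x_i[X]$ are $2$;
- $\mathit{cut}_i[X,Y]$ is true exactly when $(X,Y)$ is an $i$-cut;
- $\mathit{suc}[X,Y]$ is true exactly when $Y=X+1$;
- $\mathit{tile}[X,Y]=\tau(X,Y)$.

**Lemma 4.1.**

*(a) Every standard labeling satisfies all large instances of (R1)–(R4). The standard labeling of a tiling satisfies all large instances.*

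*(b) If a labeling satisfies all large instances and gives every $x_i[G_i]$ the label $1$, then a tiling exists.*

*Proof.* The only $0$-cut is $(\emptyset,\Omega)$. If $(X,Y)$ is the $(i-1)$-cut at $\beta$ and $Z=G_i$, then the conclusions of (R2) and (R3) concern the $i$-cuts at $\beta0$ and $\beta1$.

A $k$-cut has $Y=\{\beta\}$, with $X$ the set of all lower positions. In the conclusion of (R4), the first number has zero at $\beta$ and ones below it. The second has one at $\beta$ and zeros below it. Both agree with $Z$ above $\beta$. As $\beta$ and $Z$ vary, these are exactly the pairs $(n,n+1)$ with $n<M-1$.

This proves (a). Under the hypothesis of (b), induction on $i$ shows that $\mathit{cut}_i$ is true on all $i$-cuts. Hence $\mathit{suc}[n,n+1]$ is true for all $n<M-1$. By (R5)–(R7), the tile labels form a tiling. □

### 4.2 The database and the query

The construction has an integer parameter $w$, which we fix below. The indices $a$ and $b$ range over $\{1,\dots,w\}$, and $\sigma$ ranges over the two *signs* $+$ and $-$. The domain $\Delta$ consists of the following distinct values:

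- *tags*: one tag $\rho$ for each rule, $\mathsf{pair}_i$ for $1\leq i\leq k$, $\mathsf{diff}_{ab}$ for $a<b$, $\mathsf{link}$, and $*$;
- the two signs and a value $\mathsf{off}$;
- $0_i,1_i,2_i$ for $1\leq i\leq k$;
- $\ell^\sigma$ for $\ell\in\{\text{true},\text{false}\}\cup\Theta$, and $a^\sigma$ for each $a$;
- $w-1$ *holes*;
- two *colors*, $\circ$ and $\bullet$.

The *$\sigma$-code* of a label $\ell$ is $\ell_i$ if it labels an unknown $x_i[\cdot]$, and $\ell^\sigma$ otherwise.

The schema has one relation $p$, of arity five. In the description of $D$, a tuple with fewer than five entries stands for *all its extensions* by values of $\Delta$. The relation $p^D$ consists of:

- **(D1)** $(\rho,\sigma,\bar d)$, where $\bar d$ is the $\sigma$-code of a list of labels satisfying rule $\rho$; and $(\rho,\mathsf{off})$.
- **(D2)** $(\mathsf{pair}_i,\sigma,\ell_i,m_i)$ for distinct $\ell,m\in\{0,1,2\}$; and $(\mathsf{pair}_i,\mathsf{off},0_i,1_i)$ and $(\mathsf{pair}_i,\mathsf{off},1_i,0_i)$.
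- **(D3)** $(\mathsf{diff}_{ab},\sigma,a^\sigma,b^\sigma)$; and $(\mathsf{diff}_{ab},\mathsf{off},c,c')$ for distinct holes $c,c'$.
- **(D4)** $(\mathsf{link},\circ)$ and $(\mathsf{link},\bullet)$.
- **(D5)** $(*)$.

The variables of the query $Q$ are the small unknowns, $e$, $o$, $y_1,\dots,y_w$, $u_1,\dots,u_w$, and $\bar t=(t_0,\dots,t_4)$. All except the $u_a$ are head variables. All constants of $Q$ are tags. For $\alpha\in\Omega$, write

$$
\bar x_\alpha=(x_1[\alpha_1],\dots,x_k[\alpha_k]),\qquad \bar x=(x_1[0],\dots,x_k[0]).
$$

In a query, an atom with fewer than five arguments is padded by repeating its last argument. The body of $Q$ consists of:

- **(Q1)** $p(\rho,e,\bar v)$ for each small instance, with rule $\rho$ and unknowns $\bar v$.
- **(Q2)** $p(\mathsf{pair}_i,e,x_i[0],x_i[1])$ for each $i$.
- **(Q3)** $p(\mathsf{diff}_{ab},e,y_a,y_b)$ for $a<b$.
- **(Q4)** $p(\mathsf{link},o,v)$, where $v$ is $o$, $\mathsf{link}$, or any term of (Q1)–(Q3).
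- **(Q5)** $p(\bar t)$; and $p(\mathsf{link},u_a,v)$ for each $a$, where $v$ is any $u_b$ with $b\neq a$ or any member of $\bar x$ or $\bar t$.

The relation that a cheap reformulation will have to store is

$$
T=\Big(\prod_{i=1}^k\{0_i,1_i,2_i\}\ \setminus\ \{(1_1,\dots,1_k)\}\Big)\times p^D .
$$

Set $L=|T|$ in the row measure and $L=(k+5)|T|$ in the cell measure. Set $C=|\Delta|^{\gamma k}$, where the integer $\gamma$ depends only on the cost model and is determined in Lemma 4.3. Let $w$ be the least multiple of $8$ such that

$$
w\geq16+k+|\Theta|\qquad\text{and}\qquad2^{w/8}>\max(L,C).
$$

The first condition gives $|\Delta|=O(w^2)$, and hence $\log\max(L,C)=O(k\log w)$. Therefore $w=O((k+|\Theta|)^2)$, and the input can be built in polynomial time. An admissible reformulation always exists, since a copy of $p$ fits the limit.

**Lemma 4.2.**

*(a) Every assignment satisfying (Q3) in $D$ sends $e$ to a sign.*

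*(b) Choose a sign $\sigma$, any colors for $o,u_1,\dots,u_w$, and any tuple of $p^D$ for $\bar t$. For each $i$, choose distinct labels for $x_i[0]$ and $x_i[1]$, so that for some $j$ neither $x_j[0]$ nor $x_j[1]$ has label $1$. These choices extend to a match of $Q$ in which $e=\sigma$, $y_a=a^\sigma$, and every unknown takes the $\sigma$-code of a label.*

*(c) Every tuple of $T$ is the image of $(\bar x,\bar t)$ under a match of $Q$.*

*Proof.* (a) Otherwise $e=\mathsf{off}$, and the $w$ variables $y_a$ take distinct values among $w-1$ holes.

(b) Make all $\mathit{cut}_i$ true for $i<j$ and false for $i\geq j$. Make all $\mathit{suc}$ false, and choose tile labels satisfying (R7). Rules (R2) and (R3) have true conclusions for $i<j$ and false premises for $i\geq j$. Rules (R4)–(R6) have false premises, and (R1) holds. So (Q1) is satisfied, and (Q2)–(Q5) are immediate.

(c) Give each $x_i[1]$ a label in $\{0,2\}$ different from that of $x_i[0]$, and apply (b). □

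### 4.3 A cheap reformulation when there is no tiling

**Lemma 4.3.** *If no tiling exists, then some admissible reformulation has cost at most $C$.*

*Proof.* Define a view $V$ with head $(x_1[G_1],\dots,x_k[G_k],\bar t)$. Its body has three parts:

- the atoms $p(\rho,e,\bar v)$ for all *large* instances;
- the atoms (Q3);
- the atoms (Q5), with $x_i[G_i]$ in place of $x_i[0]$.

By Lemma 4.2(a), a match of $V$ sends $e$ to a sign, so it codes a labeling that satisfies all large instances. By Lemma 4.1(b), some $x_i[G_i]$ has a label other than $1$. Thus $V(D)\subseteq T$, and $V$ fits the limit.

Let $\bar c_0$ be the argument list of one atom of (Q2). The rewriting $R$ has the head of $Q$ and the following subgoals, in order:

1. $V(\bar x_\alpha,\bar c_0)$ for every $\alpha\in\Omega$;
2. $V(\bar x,\bar c)$ for every atom $p(\bar c)$ of (Q2), then of (Q3), then of (Q1) and (Q4);
3. $V(\bar x,\bar t)$.

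The expansions of item 2 contain (Q1)–(Q4), and the expansion of item 3 contains a copy of (Q5). Hence $R^{exp}\sqsubseteq Q$.

For the converse, we map the expansion of each subgoal into $Q$, fixing its arguments. For a subgoal $V(\bar x_\alpha,\bar c)$ of item 1 or 2, apply $\pi_\alpha$ to the large unknowns. Send $e$ and the $y_a$ to their namesakes, $\bar t$ to $\bar c$, and all $u_a$ to $o$. By (P) and (Q4), every atom is sent to an atom of $Q$. For item 3, apply $\pi_{0\cdots0}$ to the unknowns and send all other variables to their namesakes. So $R$ is an equivalent rewriting.

Use the left-deep plan in the displayed order. Consider a tuple that satisfies item 1 and the subgoals for (Q2). Suppose that it has $e=\mathsf{off}$. By (D2), for each $i$ one of $x_i[0],x_i[1]$ takes the value $1_i$. Then some $\bar x_\alpha$ takes the value $(1_1,\dots,1_k)$, which item 1 excludes. So $e$ takes a sign $\sigma$ before any $y_a$ enters the plan.

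Each $y_a$ enters through (Q3), where it must take the value $a^\sigma$. A tuple at an inner node is therefore determined by its values on the other head variables, of which there are $6k+19$. Every result, and $V(D)$ itself, thus has at most $|\Delta|^{6k+19}$ tuples. The plan has $2^k+O(|\Delta|)$ leaves. Since $J$ is polynomially bounded, the cost is at most $|\Delta|^{\gamma k}$ for an integer $\gamma$ depending only on $J$ and $\kappa$. □

### 4.4 The structure of every cheap reformulation

In this subsection the tiling instance is arbitrary. Fix a normal admissible reformulation of cost less than $2^{w/4}$, with rewriting $R$. The assumption on $J$ and the choice of $w$ give:

**(Size)** Every view relation and every result in the plan has fewer than $2^{w/2}$ tuples.

Fix containment mappings $\varphi$ from $Q$ to $R^{exp}$ and $h$ from $R^{exp}$ to $Q$. The head of $Q$ consists of distinct variables, so the head of $R$ does too. After renaming, both mappings fix the head variables. If $\mu$ is a match of $Q$, then $\mu h$ is a match of $R^{exp}$. Consequently:

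**(Match)** For every match $\mu$ of $Q$ and every leaf $V(\bar z)$, we have $\mu h(\bar z)\in V(D)$. For every node $\nu$, the restriction of $\mu h$ to $\mathrm{out}(\nu)$ belongs to $\mathrm{res}(\nu)$.

**Lemma 4.4.** *The rewriting uses a single view $V$. After reordering its columns, the projection of $V(D)$ onto the first $k+5$ columns is $T$. Every further column either copies one of these columns or holds one fixed tag.*

*Proof.* The map $h\varphi$ sends $Q$ into itself and fixes $t_0$. The only atoms of $Q$ of the form $p(\mathsf{link},v,t_0)$ have $v\in\{u_1,\dots,u_w\}$. Hence $h\varphi$ maps this set into itself. It does so injectively, since $Q$ contains $p(\mathsf{link},u_a,u_b)$ exactly when $a\neq b$. Put $z_a=\varphi(u_a)$. By Lemma 4.2(b), the maps $\mu h$ give $(z_1,\dots,z_w)$ all $2^w$ colorings.

We claim that some $z_a$ is private to a leaf. Suppose instead that all are variables of $R$. Let $S_a$ be the smallest connected subgraph of the plan containing the leaves in which $z_a$ occurs. For $a\neq b$, the atom $p(\mathsf{link},z_a,z_b)$ lies in the expansion of some leaf, and that leaf has both variables as arguments. The subtrees $S_a$ thus intersect pairwise. By the Helly property of subtrees of a tree, they have a common node $\nu$.

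If $\nu$ is a leaf, then all $z_a$ are its arguments, and its view has at least $2^w$ rows by (Match). If $\nu$ is an inner node, then each $S_a$ contains a child of $\nu$, and $z_a$ is an output variable of that child. One child then outputs at least $w/2$ of the $z_a$, and its result has at least $2^{w/2}$ tuples by (Match). Both cases contradict (Size), which proves the claim.

Let $z_a$ be private to the leaf $V(\bar s)$. For every $v$ in $(\bar x,\bar t)$, the atom $p(\mathsf{link},z_a,v)$ lies in the expansion of this leaf. So these $k+5$ variables all occur in $\bar s$. Reorder the columns so that $\bar s$ begins with $(\bar x,\bar t)$. By Lemma 4.2(c), the projections of the rows $\mu h(\bar s)$ onto these columns include all of $T$.

It follows that $V$ exhausts the storage limit. Every other view is empty and hence unused, because $Q(D)\neq\emptyset$. Moreover $|V(D)|=|T|$. Every row therefore has the form $\mu h(\bar s)$ and is determined by its first $k+5$ entries, which form a tuple of $T$.

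Let $v$ be a further entry of $h(\bar s)$. Over all matches $\mu$, the value $\mu(v)$ is a function of $\mu(\bar x,\bar t)$. Lemma 4.2(b) shows that no variable outside $(\bar x,\bar t)$ has this property:

- Changing the sign changes $e$, every $y_a$, and every $\mathit{cut}$, $\mathit{suc}$, and $\mathit{tile}$ variable.
- The colors of $o$ and the $u_a$ are arbitrary.
- If all $x_j[0]$ have label $0$, and all $x_j[1]$ with $j\neq i$ have label $2$, then $x_i[1]$ can have label $1$ or $2$. Here we use $k\geq2$.

So $v$ belongs to $(\bar x,\bar t)$ or is a constant of $Q$, as required. □

Using Lemma 4.2(b), fix a match $\mu_0$ with

$$
e=+,\qquad x_i[0]=0_i,\qquad x_i[1]=2_i,\qquad o=u_a=\circ,\qquad \bar t=(\mathsf{link},\circ,\circ,\circ,\circ).
$$

Under $\mu_0$, each of the values $+$, $0_i$, $2_i$, and $a^+$ is taken by exactly one term of $Q$. No term takes the value $-$, $\mathsf{off}$, or $1_i$.

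For any leaf $V(\bar z)$, the row $\mu_0h(\bar z)$ belongs to $V(D)$. By Lemma 4.4, the $i$-th entry of $h(\bar z)$ must be $x_i[0]$ or $x_i[1]$, for each $i\leq k$. Thus $h(\bar z)$ begins with $\bar x_\beta$ for a unique $\beta\in\Omega$. We call $\beta$ the *address* of the leaf.

**Lemma 4.5.** *Every element of $\Omega$ is the address of a leaf.*

*Proof.* Suppose that no leaf has address $\alpha$. We show that the plan then fails to eliminate the value $\mathsf{off}$ before some result becomes too large.

A *placement* is an injective partial map $\eta$ from $\{1,\dots,w\}$ to the holes. It extends to a placement on any superset of its domain of size at most $w-1$. Define $\delta_\eta:\Delta\to\Delta$ by

$$
+\mapsto\mathsf{off},\qquad a^+\mapsto\eta(a)\ \ (a\in\operatorname{dom}\eta),\qquad
(0_i,2_i)\mapsto\begin{cases}(1_i,0_i)&\text{if }\alpha_i=0,\\(0_i,1_i)&\text{if }\alpha_i=1,\end{cases}
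$$

with all other values fixed. Then $\delta_\eta\mu_0$ sends $x_i[\alpha_i]$ to $1_i$ and $x_i[1-\alpha_i]$ to $0_i$.

Consider a leaf $V(\bar z)$ and its row $r=\mu_0h(\bar z)$. By Lemma 4.4, at most four distinct values $a^+$ occur in $r$. We claim that $\delta_\eta(r)\in V(D)$ whenever $\eta$ is defined on the corresponding indices.

- The address of the leaf differs from $\alpha$. So the first $k$ entries of $\delta_\eta(r)$ have the form $0_i$ or $1_i$, and at least one is $0_i$.
- The next five entries of $r$ form a tuple of $p^D$ that contains none of $-$, $\mathsf{off}$, or $1_i$. If it comes from (D1), (D2), or (D3), then $\delta_\eta$ sends it to an $\mathsf{off}$ tuple with the same tag. For (D2) we use that its third and fourth entries are $0_i$ and $2_i$ in some order. For (D3) we use that $\eta$ is injective. Tuples from (D4) and (D5) stay in (D4) and (D5).
- Copied columns and fixed tags are preserved.

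The claim now follows from Lemma 4.4.

For a node $\nu$, let $P(\nu)=\{a:y_a\in h(\mathrm{out}(\nu))\}$. At a leaf this set has at most four elements. At the root it has $w$ elements. So there is an inner node $\nu^*$ with $|P(\nu^*)|\geq w/2$, all of whose proper descendants have $|P|\leq w/2-1$.

We prove the following by induction on the nodes $\nu$ at or below $\nu^*$:

> For every placement $\eta$ whose domain contains $P(\nu)$, the restriction of $\delta_\eta\mu_0h$ to $\mathrm{out}(\nu)$ belongs to $\mathrm{res}(\nu)$.

This restriction depends only on the values of $\eta$ on $P(\nu)$, so we may assume that the domain is exactly $P(\nu)$. At a leaf, extend $\eta$ to the at most four indices in its row, and use the claim. At an inner node with children $\nu_1,\nu_2$, the set $P(\nu_1)\cup P(\nu_2)$ contains $P(\nu)$ and has at most $w-2$ elements. Extend $\eta$ to this set. By induction we obtain a tuple in each child's result. Both are restrictions of one assignment, so they join and yield the required tuple.

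Distinct placements with domain $P(\nu^*)$ give distinct tuples. With $m=|P(\nu^*)|$, we have $w/2\leq m\leq w-2$, and so

$$
|\mathrm{res}(\nu^*)|\ \geq\ (w-1)(w-2)\cdots(w-m)\ \geq\ 2^{w/2}.
$$

This contradicts (Size). □

**Lemma 4.6.** *There is a set $F$ of large instances, with $|F|$ at most the number of subgoals of $V$, such that every standard labeling violates a member of $F$.*

*Proof.* For each $\alpha$, choose a leaf with address $\alpha$. Restricting $h$ to its expansion gives a homomorphism $h_\alpha$ from the body of $V$ to the body of $Q$. It sends the $i$-th head variable of $V$ to $x_i[\alpha_i]$, for each $i\leq k$.

Consider a subgoal $p(s_0,\dots,s_4)$ of $V$ such that $h_\alpha(s_0)$ is the same rule tag $\rho$ for all $\alpha$. Its images are atoms of (Q1), and they give one small instance of $\rho$ for each $\alpha$. Put the large instance supplied by (P) into $F$. Do this for every such subgoal.

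Suppose that some standard labeling satisfies $F$. We define an assignment $f$ on the terms $s$ of $V$ by the following mutually exclusive cases.

| Condition, required for all $\alpha\in\Omega$ | $f(s)$ |
|---|---|
| $h_\alpha(s)=c$, for one tag $c$ | $c$ |
| $h_\alpha(s)=e$ | $+$ |
| $h_\alpha(s)=y_a$, for one index $a$ | $a^+$ |
| $h_\alpha(s)=\pi_\alpha(v)$, for one large unknown $v$ | the $+$-code of the label of $v$ |
| $h_\alpha(s)\in\{o,u_1,\dots,u_w\}$ | $\circ$ |

If none of these applies, put $f(s)=*$. The first case shows that $f$ fixes the constants of $V$.

We check that $f$ satisfies each subgoal $p(s_0,\dots,s_4)$. Every $h_\alpha(s_0)$ is a tag or $t_0$. Unless they are all the same tag, we have $f(s_0)=*$, and (D5) applies. Otherwise there are four cases, according to the common tag.

- For $\mathsf{link}$, we have $f(s_1)=\circ$, and (D4) applies.
- For $\mathsf{diff}_{ab}$, we have $f(s_1,s_2,s_3)=(+,a^+,b^+)$, and (D3) applies.
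- For $\mathsf{pair}_i$, the terms $s_2$ and $s_3$ correspond to $x_i[\emptyset]$ and $x_i[\Omega]$. So $f(s_1,s_2,s_3)=(+,0_i,2_i)$, and (D2) applies.
- For a rule tag, we have $f(s_1)=+$, and the following terms receive the coded labels of an instance in $F$. That instance is satisfied, so (D1) applies.

Thus $f$ is a match of $V$. Since $\pi_\alpha(x_i[G_i])=x_i[\alpha_i]$, it sends the $i$-th head variable to $1_i$ for every $i\leq k$. Hence $V(D)$ has a row beginning with $(1_1,\dots,1_k)$, contrary to Lemma 4.4. □

### 4.5 Complexity and the length of view definitions

**Theorem 4.1.** *Fix a cost model as in Section 2.3. The reformulation problem of Definition 2.1 is coN2EXPTIME-complete in each of the settings (S1) and (S2).*

*More precisely, there is an $\varepsilon>0$ such that, under either storage measure, it is coN2EXPTIME-hard to distinguish inputs of length $n$ whose optimal cost is at most $C$ from those whose optimal cost exceeds $2^{n^\varepsilon}C$. This holds for $\Sigma=\emptyset$ and one query with constants over one relation of arity five.*

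*Proof.* Membership is Theorem 3.1. For hardness, use the construction of Section 4.2. If there is no tiling, the optimal cost is at most $C$ by Lemma 4.3. If there is a tiling, its standard labeling satisfies all large instances by Lemma 4.1(a). Lemmas 2.1 and 4.6 then show that every admissible reformulation costs at least

$$
2^{w/4}>2^{w/8}C.
$$

Since $n$ is bounded by a polynomial in $w$, we have $w/8\geq n^\varepsilon$ for a fixed $\varepsilon>0$. □

The plan in Lemma 4.3 is left-deep, so hardness also holds when only left-deep plans are permitted.

**Theorem 4.2.** *Fix a cost model as in Section 2.3 and either storage measure. For every $k\geq2$ there is an input $(\{Q\},D,\emptyset,L)$, of length polynomial in $k$, that has an admissible reformulation and satisfies the following. In every admissible reformulation whose cost is within a factor $2^k$ of the optimum, the rewriting has at least $2^k$ subgoals, and some view definition has at least $2^{2^k}-1$ subgoals.*

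*Proof.* Take two tiles $\mathsf A$ and $\mathsf B$. Let $\mathit{Hor}$ be equality, $\mathit{Ver}=\Theta^2$, $\Theta_0=\{\mathsf A\}$, and $\Theta_1=\{\mathsf B\}$. No tiling exists, since the bottom row would have to be constant and have different ends. By Lemma 4.3 the optimal cost is at most $C$. As $2^kC\leq C^2<2^{w/4}$, Section 4.4 applies to every reformulation in the statement, once it is made normal. By Lemma 2.1 this changes neither of the two counts. Lemma 4.5 gives the bound on the rewriting.

For $0\leq j<M-1$, let $\tau_j$ put $\mathsf B$ at the positions $(m,0)$ with $m>j$, and $\mathsf A$ everywhere else. Its standard labeling violates exactly one large instance, namely that of (R5) with $(X,Y,Z)=(j,j+1,0)$. The set $F$ of Lemma 4.6 must contain all these $M-1$ instances. So the view has at least $M-1=2^{2^k}-1$ subgoals. □

Any algorithm that writes out these views as conjunctive queries needs doubly exponential time, whatever oracle it has. Corollary 3.1 is therefore optimal up to the polynomial in the top exponent.

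## 5 Conclusions; Future Work

For conjunctive queries, tree-shaped join plans, exact sizes, and binary limits, database reformulation with filtering views is coN2EXPTIME-complete. When storage is counted in cells, weakly acyclic dependencies do not raise this complexity. Without dependencies and with a view-size oracle, computing an optimal reformulation takes doubly exponential time, and the length of the output makes this unavoidable. The lower bounds come from reuse: a cheap plan may have to apply one view in exponentially many ways, and a definition that serves all of them may have to be doubly exponentially long.

Our hard instances have a storage limit that can be exponentially larger than the database, and the proof uses the fact that one view fills it exactly. We leave open the complexity when the limit is polynomial in the input, and when an algorithm may exceed the limit by a constant factor. Our upper bound also does not cover plans that share subexpressions, or the row measure in the presence of dependencies.
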